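# From Bilinear Mixtures to Multiple Scattering of All Orders: Generic Separability/Identifiability of the Facet Radiosity Model, with Known or Unknown Atmosphere

Claude

*Autonomous unpublished manuscript*

## Abstract

In remote sensing, blind source separation aims at recovering the spectra of $M$ materials from the spectra of mixed pixels. Light that bounces between materials makes the mixture nonlinear, and the resulting series is usually truncated at order two. Deville proved that this truncation is separable when it contains no squared sources, and that it has spurious solutions otherwise. We here analyze the untruncated model, where each pixel consists of finitely many Lambertian facets with unknown couplings. We assume that $M$ is known, that the spectra and scene coefficients are generic, and that no fitted pixel has more facets than the actual one. No pure pixels, nonnegativity or statistical independence are required.

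We prove that the spectra are then unique up to permutation and scale for flat facets. Concave facets, which create the squared terms, add only one scalar indeterminacy per material. If all pixels contain all materials, $M+1$ pixels are necessary, and they suffice given enough bands. With enough pixels sharing known facet counts, $3d$ bands suffice, where $d$ is the number of coefficients of one pixel. For concave facets and pixels containing all materials, separability even survives an unknown illumination and atmosphere with three free parameters per band, which are identified up to two constants. The above numbers then become $M+4$ and $7d$. In contrast, every finite truncation has spurious solutions once the pixels have enough facets.

**Keywords:** nonlinear blind source separation, hyperspectral unmixing, multiple scattering, radiosity, blind atmospheric correction, separability and identifiability

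## 1. Introduction

Blind source separation (BSS) is the problem of recovering unknown signals from their mixtures when only the class of the mixing function is known. Blind mixture identification (BMI) is the companion problem of recovering that function. Before designing algorithms for a class, one should determine its indeterminacies, that is, all the ways in which the same observations can be explained within it.

In hyperspectral imaging, the sources are the reflectance spectra of $M$ materials, and the observations are the spectra of $P$ pixels, sampled in $N$ bands. Light may be reflected any number of times before it reaches the sensor. This process is described by the radiosity equations [1], [8]. Keeping only the first two reflections gives the bilinear and linear-quadratic models [4], [14].

Deville [3] analyzed these two models without any statistical or sign constraint. He proved that the bilinear model has only scale and permutation indeterminacies, under rank conditions which require $M(M+1)/2$ pixels and about $M^4/24$ bands. He also showed that, when squared sources are included, linear mixtures of the sources fit the data as well as the sources themselves. Kervazo, Gillis and Dobigeon [11] removed this ambiguity by assuming pure pixels. Other related analyses are described in Appendix A. The results of [3] and [11] concern a truncation, and they leave open whether the scattering process itself determines the spectra.

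In this paper, we answer this question for the facet radiosity model defined in Section 2, using the separation principle of Section 3. Throughout, $M$ is known. Section 4 first shows, under explicit nondegeneracy conditions, that any explanation of the model which mixes the sources needs more facets than the actual scene. This also holds when squared terms are present. For generic spectra and coefficients, we then obtain two uniqueness results for finite data.

- If no fitted pixel has more facets than the actual one, $M+1$ pixels suffice, provided that $N$ exceeds their total number of coefficients. The materials need only satisfy a counting condition, so they need not all interact.
- If more than $MN$ pixels share known facet counts and contain all materials, $N\ge 3d$ suffices, where $d$ is the number of coefficients of one pixel.

Section 5 derives a local bound on the effect of noise. Section 6 addresses a situation in which linear mixtures cannot be separated without further information, namely an illumination and an atmosphere that are unknown in every band. For generic scenes with concave facets and all materials in every pixel, both results extend, with $M+4$ pixels and $7d$ bands respectively. Section 7 gives lower bounds on $P$ and $N$, and shows that no finite truncation has the same properties for all facet counts. Conclusions are drawn in Section 8.

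## 2. Multiple-scattering mixing model

Let $M\ge2$, and let $s=(s_1,\dots,s_M)$ be the reflectances of the materials in one band. Pixel $i$ contains $r_i\ge1$ facets, of which $r_{ij}$ are made of material $j$. We set

$$R_j=\sum_i r_{ij},\qquad R=\sum_jR_j .$$

Each facet is Lambertian and uniformly lit, and no light is exchanged between pixels. Let $D_i(s)$ be the diagonal $r_i\times r_i$ matrix of the reflectances of the facets. The vector $z_i$ of light leaving the facets and the observed value $x_i$ satisfy

$$z_i=D_i(s)(e_i+F_iz_i),\qquad x_i=c_i^Tz_i. \tag{1}$$

Here $e_i$ describes direct illumination, $F_i$ the coupling between facets, and $c_i$ their visibility from the sensor. These coefficients are unknown and do not depend on the band. Solving (1) yields

$$x_i=f_i(s)=c_i^T\big(I-D_i(s)F_i\big)^{-1}D_i(s)e_i=\sum_{k\ge0}c_i^T\big(D_i(s)F_i\big)^kD_i(s)e_i, \tag{2}$$

where the series is the expansion at $s=0$. We write $f=(f_1,\dots,f_P)$. The data matrix $X$ has entries $f_i(s(n))$, $1\le n\le N$. The linear mixing coefficients, or abundances, are $A_{ij}=\partial_jf_i(0)$.

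We consider four *classes* of scenes. First, the matrices $F_i$ are either unconstrained or symmetric. Symmetry expresses reciprocity, after each component of $z_i$ has been multiplied by the square root of the facet area. Second, their diagonal is either zero (*flat* facets, which do not see themselves) or free (*concave* facets). We denote by $d_i$ the number of free entries of $(c_i,F_i,e_i)$ in the considered class.

With one flat facet per material, the first two terms of (2) form the bilinear model of [3]. With concave facets, they form its linear-quadratic model.

By Cramer's rule, $f_i=p_i/q_i$ with

$$q_i=\det(I-D_iF_i),\qquad p_i=-\det\begin{pmatrix}I-D_iF_i&D_ie_i\\c_i^T&0\end{pmatrix}. \tag{3}$$

Both polynomials have degree at most $r_{ij}$ in $s_j$. Moreover $q_i(0)=1$ and $p_i(0)=0$. For flat facets, $q_i$ has no linear terms. Whenever we speak of a value $f_i(s)$, we require $q_i(s)\ne0$.

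## 3. Separating structure and separation principle

As in [3], the separating structure is a copy of the direct model. It consists of spectra $t(1),\dots,t(N)$ for $M$ materials, and of a scene in the same class as the actual one. This scene has facet counts $\check r_{ij}$, with sums $\check r_i$, $\check R_j$, $\check R$, and mixing function $g$. The separation principle is to look for an *exact decomposition*:

$$g(t(n))=f(s(n)),\qquad 1\le n\le N. \tag{4}$$

Some indeterminacies cannot be avoided. Consider

$$\psi_j(t)=\frac{\lambda_jt_{\pi(j)}}{1-\mu_jt_{\pi(j)}},\qquad 1\le j\le M, \tag{5}$$

where $\pi$ is a permutation and $\lambda_j\ne0$. Put $\Lambda=D_i(\lambda)^{1/2}$. After the materials are relabeled, $f_i\circ\psi$ is the function (2) with coefficients $\Lambda c_i$, $\Lambda F_i\Lambda+D_i(\mu)$ and $\Lambda e_i$. The scale factors $\lambda_j$ are therefore always undetermined, and so are the $\mu_j$ for concave facets. The map (5) has the form of the recollision formula of canopy optics [16]. It does not mix different materials.

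We call an exact decomposition *separating* if

$$g=f\circ\psi\qquad\text{and}\qquad s(n)=\psi(t(n))\ \text{ for all }n,$$

for some $\psi$ of the form (5), with $\mu=0$ in the flat classes. Such a decomposition also gives the abundances up to permutation and scale.

## 4. Uniqueness of decomposition

### 4.1. Notations and standard facts

We work over $\mathbb C$, so that fitted scenes may have arbitrary complex coefficients. A property holds *generically* if it holds outside a proper algebraic subset. It then holds for Lebesgue-almost all real parameter values, and in particular for almost all positive ones. "Dense" refers to the Zariski topology.

We write $\mathbb P^1=\mathbb C\cup\{\infty\}$. A *homography* is an invertible map $x\mapsto(ax+b)/(cx+e)$ of $\mathbb P^1$. For a rational function $h$ in lowest terms, $\deg_lh$ is the larger of the degrees of its numerator and denominator in variable $l$. It is also the degree of $h$ on a generic line parallel to axis $l$.

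We use the following facts [9], [15].

- **(F1)** Images of constructible sets (finite Boolean combinations of algebraic sets) are constructible. So is the set of points whose fiber has a given dimension. A constructible set has dimension at most that of its image plus the largest fiber dimension. If it is dense in an irreducible variety, it contains a dense open subset.
- **(F2)** A generically one-to-one rational map has a rational inverse on its image. A generic point of the target of a morphism between smooth varieties is a regular value.
- **(F3)** A rational map from a smooth variety to a projective variety is regular outside a set of codimension at least two.
- **(F4)** If $Y$ is cut out in a smooth variety by equations with independent differentials, its canonical class $K_Y$ is the ambient canonical class plus the classes of the equations, restricted to $Y$.

All the properties considered below define constructible sets. By (F1), we may therefore choose the coefficients and the spectra generically in either order. We also use a standard sampling argument (see e.g. [7] for a closely related one).

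**Lemma 1.** *Let $W$ be an irreducible variety, $B$ a constructible set with $\dim B<k$, and $E\subset B\times W$ a constructible set. For generic $(w_1,\dots,w_k)\in W^k$, every slice $E_b$ which contains $w_1,\dots,w_k$ is dense in $W$.*

**Proof** Consider the tuples $(b,w_1,\dots,w_k)$ for which $E_b$ is not dense and contains the $k$ points. They form a set of dimension at most $\dim B+k(\dim W-1)<\dim W^k$. Its projection to $W^k$ is not dense. ∎

### 4.2. Assumptions

We first allow infinite values in (1). Write $s_j=[\alpha_j:\beta_j]\in\mathbb P^1$. For each pixel, whose index is omitted, use coordinates $[z:z_0]\in\mathbb P^{r}$ and $x=[\xi:\eta]\in\mathbb P^1$. If facet $a$ is made of material $j(a)$, then (1) becomes

$$\beta_{j(a)}z_a-\alpha_{j(a)}\big(e_az_0+(Fz)_a\big)=0\quad\text{for all }a,\qquad \eta\,c^Tz-\xi z_0=0. \tag{6}$$

We consider these equations for all pixels together, in $(\mathbb P^1)^M\times\prod_i(\mathbb P^{r_i}\times\mathbb P^1)$.

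**Assumption 1.** *The equations (6) of the actual scene have independent differentials at each of their common solutions.*

The solution set is then smooth, projective and of dimension $M$. Above a finite $s$ with all $q_i(s)\ne0$, there is exactly one solution, given by (1). Let $Y$ be the irreducible component containing these solutions. It carries morphisms $s:Y\to(\mathbb P^1)^M$ and $x:Y\to(\mathbb P^1)^P$. The first one is an isomorphism above the set just described. We denote by $o$ the point above $s=0$.

**Assumption 2.** *The map $f$ is generically one-to-one, and $o$ is the only point of $Y$ where all $x_i$ vanish.*

**Assumption 3.** *$R_j\ge3$ for all $j$.*

These assumptions concern only the actual scene. The first two are usually met, in the following sense.

**Lemma 2.** *Suppose that*

$$\text{for each nonempty set $J$ of materials, at least $|J|+1$ pixels contain a material of $J$.} \tag{7}$$

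*Then, in each of the four classes, Assumptions 1 and 2 hold for generic coefficients.*

**Proof** See Appendix B. ∎

Condition (7) and Assumption 3 both hold when $P\ge M+1$ and every pixel contains every material.

### 4.3. Number of facets required by a change of sources

Let $H_j$, $Z_i$ and $G_i$ be the pullbacks to $Y$ of the hyperplane classes of the factors carrying $s_j$, the vector $[z:z_0]$ of pixel $i$, and $x_i$.

**Lemma 3.** *Under Assumption 1,*

$$K_Y=\sum_j(R_j-2)H_j-\sum_iG_i. \tag{8}$$

**Proof** The ambient canonical class is $-2\sum_jH_j-\sum_i(r_i+1)Z_i-2\sum_iG_i$. In pixel $i$, the equation of facet $a$ has class $H_{j(a)}+Z_i$, and the last equation has class $Z_i+G_i$. Apply (F4). The classes $Z_i$ cancel. ∎

The internal variables have thus disappeared, and (8) directly relates the sources to the observations.

Now let $\psi_1,\dots,\psi_M$ be algebraically independent rational functions of $t\in\mathbb C^M$. The map $\psi$ lifts to a rational map $\Psi$ from $(\mathbb P^1)^M$ to $Y$. Let $C\simeq\mathbb P^1$ be a generic line parallel to axis $l$. By (F3), $\Psi$ is regular near $C$. Its Jacobian determinant does not vanish identically on $C$. We denote by $\omega(\tau)\ge0$ its order of vanishing along $C$ at the point $\tau$.

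**Lemma 4.** *Under Assumption 1,*

$$\sum_i\deg_l(f_i\circ\psi)=2+\sum_j(R_j-2)\deg_l\psi_j+\sum_{\tau\in C}\omega(\tau). \tag{9}$$

**Proof** The Jacobian determinant is a section of the line bundle with class $K_{(\mathbb P^1)^M}-\Psi^*K_Y$. Its number of zeros on $C$ is the degree of this class on $C$. The first term has degree $-2$. The classes $\Psi^*H_j$ and $\Psi^*G_i$ have degrees $\deg_l\psi_j$ and $\deg_l(f_i\circ\psi)$. Use (8). ∎

**Lemma 5.** *Under Assumption 1, $\deg_jf_i=r_{ij}$ for all $i,j$.*

**Proof** Lemma 4 with $\psi$ equal to the identity gives $\sum_i\deg_jf_i\ge R_j$. By (3), each term is at most $r_{ij}$. ∎

**Lemma 6.** *Under Assumption 1, let $\psi$ consist of a permutation and one homography per variable. If $f\circ\psi$ extends continuously to a point $t$, with value $v\in(\mathbb P^1)^P$, then some $y\in Y$ satisfies $s(y)=\psi(t)$ and $x(y)=v$.*

**Proof** Approach $t$ by generic points, and take a limit point of their images under $\Psi$ in the compact space $Y$. ∎

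**Theorem 1.** *Let the actual scene meet Assumptions 1 to 3. Let $g$ be the mixing function of any scene with $M$ materials and $\check R$ facets, such that $f(s)$ is a value of $g$ for generic $s$. Then $\check R\ge R$. If*

$$\check R<R+\min_jR_j-2, \tag{10}$$

*which includes the case $\check R=R$, then $g=f\circ\psi$ with $\psi$ of the form (5). If $\check R=R$ and both scenes are flat, then $\mu=0$.*

**Proof** The closure of the image of $g$ is irreducible, has dimension at most $M$, and contains the $M$-dimensional image of $f$. The two closures are therefore equal. By (F2), $\psi=f^{-1}\circ g$ is a rational map with algebraically independent components, and $g=f\circ\psi$.

Put $\delta_j=\sum_l\deg_l\psi_j\ge1$. We have $\deg_lg_i\le\check r_{il}$. Summing (9) over $l$ gives $\check R-2M\ge\sum_j(R_j-2)\delta_j$, that is,

$$\check R-R\ \ge\ \sum_j(R_j-2)(\delta_j-1).$$

Hence $\check R\ge R$, and (10) forces $\delta_j=1$ for all $j$. Each $\psi_j$ is then a homography of one variable. These variables are distinct, by algebraic independence. Since $g(0)=0$, Lemma 6 and Assumption 2 give $\psi(0)=0$. This is the form (5).

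Finally, let $\check R=R$ and relabel the materials so that $\pi$ is the identity. Lemma 5 gives $\deg_jg_i=r_{ij}$, hence $\check r_{ij}=r_{ij}$. The function $g_i$ is the quotient $\check p_i/\check q_i$ given by (3). It is also the quotient of the two polynomials obtained by multiplying $p_i\circ\psi$ and $q_i\circ\psi$ by $\prod_j(1-\mu_jt_j)^{r_{ij}}$. All four polynomials have degree at most $r_{ij}$ in $t_j$, so both quotients are in lowest terms. Both denominators equal 1 at the origin, and therefore

$$\check q_i(t)=q_i(\psi(t))\prod_j(1-\mu_jt_j)^{r_{ij}}.$$

For flat scenes, comparing linear terms gives $r_{ij}\mu_j=0$ for all $i,j$. Thus $\mu=0$. ∎

Some nondegeneracy is needed. For instance, the multilinear model of [10] is a homography of a linear mixture, and corresponds to special matrices $F_i$ of rank one. Linear changes of sources preserve this form without adding facets.

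### 4.4. Uniqueness with few pixels

We call $s$ *simple* if $f(s)$ is defined and the point above $s$ is the only $y\in Y$ with $x(y)=f(s)$. Under Assumptions 1 and 2, generic $s$ is simple. Indeed, $x$ is one-to-one on a dense open subset of $Y$, and the image of the complement has dimension less than $M$.

**Theorem 2.** *Consider any of the four classes, with facet counts meeting (7) and Assumption 3. Let $N>\sum_id_i$. For generic coefficients and spectra, every exact decomposition with $\check r_i\le r_i$ for all $i$ is separating.*

**Proof** By Lemma 2, we may fix coefficients meeting Assumptions 1 and 2. There are finitely many possible tables $(\check r_{ij})$, and each has at most $\sum_id_i$ coefficients. For each table, apply Lemma 1 to the slices

$$\{s:\ f(s)\text{ is a value of }g\},$$

indexed by the coefficients of $g$. For generic spectra, (4) implies that this slice is dense. Theorem 1 gives $g=f\circ\psi$, with $\mu=0$ in the flat classes. By Lemma 6, some point of $Y$ above $\psi(t(n))$ has $x=g(t(n))=f(s(n))$. Since generic $s(n)$ are simple, $s(n)=\psi(t(n))$. ∎

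The materials present in each pixel need not be known. To identify the spectra in a larger image, it suffices that a subset of its pixels meet the hypotheses.

### 4.5. Uniqueness with few bands

We now consider the usual situation where pixels are plentiful and bands are not. In this subsection, all actual and fitted pixels have the same counts $r_{ij}=\rho_j\ge1$, and $d$ coefficients each. We assume

$$N\ge3d,\qquad P>MN. \tag{11}$$

The actual spectra and coefficients are generic, and $t(1),\dots,t(N)$ come from an exact decomposition.

A *pixel function* is a scalar function (2) with counts $\rho_j$ and arbitrary coefficients in the class. Let $V$ and $\check V$ be the closures in $(\mathbb P^1)^N$ of the sets of vectors $(h(s(n)))_n$ and $(h(t(n)))_n$, where $h$ ranges over the pixel functions. Both are irreducible.

**Lemma 7.** *$V=\check V$.*

**Proof** Fix the actual spectra. For each value of the $MN$ numbers $t_j(n)$, consider the set of coefficients of one pixel whose data can be reproduced using the spectra $t(n)$. Since $P>MN$, Lemma 1 shows that this set is dense whenever it contains all $P$ actual pixels. Hence $V\subset\check V$.

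The dimension of $V$ is the generic rank of the map from the coefficients to the $N$ values. This rank is maximal for generic spectra, so $\dim\check V\le\dim V$. ∎

Let $\mathcal F$ be the projective closure of the set of pairs $[p:q]$ given by (3). Replacing $(c,e)$ by $(\kappa c,e/\kappa)$ does not change the pair, so $\dim\mathcal F\le d-1$.

We call a pixel function *admissible* if it has coefficients for which all principal minors of all matrices $I-D(t(n))F$ are nonzero. This holds for $F=0$, hence generically. A *partner* of an admissible $h$ is a pair $[p:q]\in\mathcal F$ such that, for every $n$,

$$p(s(n))=q(s(n))=0\qquad\text{or}\qquad[p(s(n)):q(s(n))]=h(t(n)). \tag{12}$$

Partners exist. Indeed, (12) is a closed condition on the pair and on the vector of right-hand sides. As $\mathcal F$ is projective, the vectors for which some pair exists form a closed set. This set contains $V$, hence $\check V$.

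**Lemma 8.** *Let $h_1,h_2,h_3$ be admissible and satisfy, for some constant $\kappa$, one of the relations*

$$h_3=h_1+h_2,\qquad h_3=h_1(\kappa+h_2),\qquad h_3=h_1+h_1(\kappa+h_2)h_3. \tag{13}$$

*Then any three partners of them define rational functions which satisfy the same relation identically.*

**Proof** To three pairs and a constant $\kappa$, associate the set of $s$ at which either one of the pairs vanishes, or the three quotients are finite and satisfy the relation. These slices are indexed by $\mathcal F^3\times\mathbb C$, whose dimension is less than $N$. For three partners, the slice contains every $s(n)$, by (12). It is dense by Lemma 1. The pairs vanish only on a proper algebraic subset, so the relation holds for generic $s$. ∎

Each coordinate $t_j$ is an admissible pixel function. We fix a partner $\phi_j$ of it. This is a rational function, by Lemma 8 applied to $t_j=t_j+0$.

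The next lemma shows that $\phi=(\phi_1,\dots,\phi_M)$ determines the other partners. The point is that (1) can be solved in steps which each involve only three pixel functions, whatever $M$ is.

**Lemma 9.** *Let $h$ be admissible, with matrix $F$, and suppose that no principal minor of $I-D(\phi)F$ vanishes identically. Then every partner of $h$ equals $h\circ\phi$.*

**Proof** For a set $Q$ of facets and any vectors $c,e$, let $\langle c,e\rangle_Q$ be the function (2) in which all coefficients involving a facet outside $Q$ are set to zero. It is an admissible pixel function. We prove the claim for all these functions, by induction on $|Q|$.

For empty $Q$, the relation $0=0+0$ and Lemma 8 show that every partner is zero.

Let $b\in Q$ and $Q'=Q\setminus\{b\}$. Let $\mathbf 1_b$ be the unit vector of facet $b$, and put $k_b=\langle\mathbf 1_b,\mathbf 1_b\rangle_Q$. Eliminating the facets of $Q'$ from (1) gives

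$$k_b=t_{j(b)}+t_{j(b)}\big(F_{bb}+\langle F_{b\cdot},F_{\cdot b}\rangle_{Q'}\big)k_b, \tag{14}$$

$$\langle c,e_b\mathbf 1_b\rangle_Q=k_b\big(e_bc_b+\langle e_bc,F_{\cdot b}\rangle_{Q'}\big). \tag{15}$$

These are relations of the third and second types in (13). In (14), the total coefficient of $k_b$ is the quotient of the principal minors indexed by $Q$ and $Q'$. It remains nonzero after substituting $\phi$. Lemma 8 and the induction hypothesis therefore prove the claim for $k_b$, and then for the left-hand side of (15).

Finally, $\langle c,e\rangle_Q$ is the sum of these left-hand sides over $b\in Q$. Every partial sum has the form $\langle c,e'\rangle_Q$. The first relation in (13) completes the induction. ∎

**Theorem 3.** *Consider any of the four classes. Let all pixels have the same counts $\rho_j\ge1$, and assume (11). For generic coefficients and spectra, every exact decomposition with these counts is separating.*

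**Proof** We use two auxiliary scenes with $M+1$ pixels each. For generic coefficients, the mixing function $f'$ of such a scene meets Assumptions 1 to 3, and all $s(n)$ are simple for it. For generic coefficients, the components of the mixing function $g'$ of such a scene meet the hypotheses of Lemma 9.

By Lemma 7 and (F1), the arrays $(f'(s(n)))_n$ and $(g'(t(n)))_n$ so obtained both fill dense open subsets of $V^{M+1}$. We may thus choose $f'$ and $g'$ so that these arrays are equal. Each $f'_i$ is then a partner of $g'_i$, and Lemma 9 gives $f'=g'\circ\phi$. Theorem 1 applies to $f'$ and $g'$. As in the proof of Theorem 2, we obtain $s(n)=\psi(t(n))$ for all $n$, with $\psi$ of the required form.

For each actual pixel, $f_i$ and $g_i\circ\psi^{-1}$ now agree at all $s(n)$. These two functions depend on at most $2d+2M$ parameters. Since $d>2M$, this is less than $N$. By Lemma 1, they are equal. ∎

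For example, ten materials with one flat facet each and symmetric couplings give $d=65$. Thus 195 bands suffice for the complete series. The deterministic rank condition of [3] requires 890 bands for its second-order truncation.

In the four classes, generic facets of a pixel all see each other. For concave facets, occlusions may be allowed.

**Proposition 1.** *Theorem 3 also holds for concave facets when any fixed set of off-diagonal entries of $F$ is set to zero in all actual and fitted pixels.*

**Proof** The proofs of Lemmas 7 to 9 are unchanged. Choosing equal data vectors as above, a generic pixel function has the form $h\circ\phi$. As $M$ generic pixel functions are algebraically independent, so are the $\phi_j$.

Apply Lemma 9 to a generic diagonal $F$, that is, to

$$h=\sum_a\frac{c_ae_at_{j(a)}}{1-F_{aa}t_{j(a)}} .$$

On a generic line, the terms of $h\circ\phi$ have disjoint poles. Hence $\sum_j\rho_j\deg_l\phi_j=\deg_l(h\circ\phi)\le\rho_l$. Summing over $l$ shows that each $\phi_j$ is a homography of one variable.

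These diagonal examples also show that a generic $h$ is regular at any two given distinct points of $(\mathbb P^1)^M$ and separates them. For generic $h$, Lemma 7 provides a partner which is itself a pixel function defined at all $s(n)$. Thus $h(\phi(0))=0=h(0)$ and $h(\phi(s(n)))=h(t(n))$. It follows that $\phi(0)=0$ and $\phi(s(n))=t(n)$. Take $\psi=\phi^{-1}$ and conclude as in Theorem 3. ∎

## 5. Separation criterion and effect of noise

Suppose that we observe a matrix $X'$ with $\|X'-X\|_F\le\varepsilon$. The natural cost function is

$$J=\Big(\sum_{i,n}|X'_{in}-g_i(t(n))|^2\Big)^{1/2}.$$

The actual parameters achieve $J\le\varepsilon$, and so does any global minimizer. To remove the continuous indeterminacies in (5), we normalize each spectrum as

$$\bar s_j(n)=\frac{s_j(n)}{s_j(1)}\quad\text{(flat facets)},\qquad\bar s_j(n)=\frac{1/s_j(n)-1/s_j(1)}{1/s_j(2)-1/s_j(1)}\quad\text{(concave facets)}.$$

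**Proposition 2.** *Assume the hypotheses of Theorem 2 or 3. For generic actual parameters, there are $C,\varepsilon_0>0$, depending on these parameters, with the following property. If $\varepsilon<\varepsilon_0$, every fit with the actual facet counts and $J\le\varepsilon$ satisfies $\|\bar t_{\pi(j)}-\bar s_j\|\le C\varepsilon$ for some permutation $\pi$ and all $j$.*

**Proof** Let $\mathcal X$ be the closure of the set of noiseless data matrices. It is irreducible. On a dense open subset $\mathcal X_0$, all exact decompositions give the same polynomial

$$\prod_j\Big(u_0+\sum_n\bar s_j(n)u_n\Big)$$

in the indeterminates $u_0,\dots,u_N$. This polynomial is a function of the data with a constructible graph. By (F2), it is a regular function after $\mathcal X_0$ is shrunk, and is therefore locally Lipschitz.

Generic actual data lie in $\mathcal X_0$. The fitted data lie in $\mathcal X$ within distance $2\varepsilon$ of them, hence in $\mathcal X_0$ for small $\varepsilon$. The $M$ actual factors are distinct, so they are locally Lipschitz functions of their product, up to order. ∎

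## 6. Extension to unknown illumination and atmosphere

So far, the data were assumed to be calibrated. In the standard model of a plane-parallel atmosphere above a Lambertian target, without adjacency effects [17], the sensor instead measures

$$X_{in}=\gamma_n\big(f_i(s(n))\big),\qquad\gamma_n(x)=L_0(n)+\frac{L_1(n)\,x}{1-\sigma(n)\,x}. \tag{16}$$

Here $L_0$ is the path radiance, $L_1\ne0$ combines illumination and transmittance, and $\sigma$ is the spherical albedo. We assume nothing about these three spectra. For a linear mixture, $L_1$ could be absorbed into the sources, so that their shapes would be lost.

In this section, facets are concave and every actual pixel contains every material. Thus $R_j\ge P$. The separating structure now includes fitted maps $\check\gamma_n$. With the homographies $\chi_n=\gamma_n^{-1}\circ\check\gamma_n$, applied to each component, an exact decomposition means

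$$f(s(n))=\chi_n\big(g(t(n))\big),\qquad1\le n\le N. \tag{17}$$

We replace Assumption 2 by the following two conditions.

**Assumption 4.** *The map $(s,\gamma)\mapsto\gamma(f(s))$, where $\gamma$ ranges over all homographies, is generically one-to-one.*

**Assumption 5.** *If $k$ pixels have the same value at a point $y\ne o$ of $Y$, then the $k-1$ differences between one of them and the others have independent differentials at $y$. At $o$, the same holds for any $k\le M+1$ pixels.*

The differences are taken in a local coordinate of $\mathbb P^1$. The condition at $o$ says that any $M+1$ rows of the abundance matrix are affinely independent.

**Lemma 10.** *If $P\ge M+4$, Assumptions 1, 4 and 5 hold for generic coefficients.*

**Proof** See Appendix B. ∎

**Theorem 4.** *Let $P\ge M+4$, let every pixel contain every material, and let Assumptions 1, 4 and 5 hold. Let $g$ come from a scene with $M$ materials and $\check R\le R$ facets. Suppose that, for generic $s$, $f(s)$ is the image of a value of $g$ under some homography. Then $g=\Gamma\circ f\circ\psi$, where $\psi$ has the form (5) and $\Gamma$ is a constant homography with $\Gamma(0)=0$.*

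**Proof** See Appendix C. ∎

**Theorem 5.** *Consider either class with concave facets, with $r_{ij}\ge1$ for all $i,j$, in one of the following situations.*

*(a) $P\ge M+4$, $N>\sum_id_i$, and the fitted scene satisfies $\check r_i\le r_i$ for all $i$.*

*(b) All actual and fitted pixels have the same counts, with $d$ coefficients each, $N\ge7d$ and $P>(M+3)N$.*

*For generic scene coefficients and material spectra, and for every atmosphere, each exact decomposition satisfies $s(n)=\psi(t(n))$ with $\psi$ of the form (5). Moreover, there are constants $\lambda_0\ne0$ and $\mu_0$ such that*

$$\check L_0=L_0,\qquad\check L_1=\lambda_0L_1,\qquad\check\sigma=\lambda_0\sigma+\mu_0,\qquad f_i\circ\psi=\frac{\lambda_0g_i}{1-\mu_0g_i}. \tag{18}$$

**Proof** (a) Fix coefficients as in Lemma 10. Apply Lemma 1, as in Theorem 2, to the sets of $s$ for which $f(s)$ is a homographic image of a value of $g$. By (17), Theorem 4 applies. Lemma 6 then gives a point $y$ above $\psi(t(n))$ with

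$$f(s(n))=\chi_n\Gamma(x(y)).$$

By Assumption 4, the morphism $(y,\gamma)\mapsto\gamma(x(y))$ has a single point in its generic fiber. It commutes with composition by homographies. Hence the fiber above $f(s)$ is a single point for generic $s$. This gives $s(n)=\psi(t(n))$ and $\chi_n=\Gamma^{-1}$. Writing $\Gamma^{-1}(x)=\lambda_0x/(1-\mu_0x)$ and substituting in (16) yields (18).

(b) In Section 4.5, replace $h(t(n))$ by $\chi_n(h(t(n)))$ in the definition of $\check V$ and in (12). Lemma 7 still holds, because the $t(n)$ and $\chi_n$ have $(M+3)N<P$ parameters. Partners exist as before. No $t(n)$ is zero, since no coordinate is constant on $V$.

We now recover the homographies from four reference functions. Take a generic vector $v$ and put $\ell=v^TD(t)v$, so that $\ell(t(n))\notin\{0,1,2\}$. The functions

$$0,\qquad\ell,\qquad-\ell,\qquad\frac{\ell}{1-\ell} \tag{19}$$

are admissible. The first three have $F=0$, and the last has $c=e=v$ and $F=vv^T$. Their cross-ratio equals that of $0,1,-1,1/(1-\ell)$, which is a homography of $\ell$. Any four distinct points of $\mathbb P^1$ are therefore the image of (19) under a unique homography $\mathcal K$, for a unique number $\ell\notin\{0,2\}$. This homography depends rationally on the points.

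Fix partners of the four functions (19). In each band where none of these four pairs vanishes, their values give $\mathcal K=\chi_n$.

Repeat the proof of Lemma 8 with seven pairs. The slice now consists of the points $s$ where one pair vanishes, together with those where the first four values are distinct and the last three, after applying $\mathcal K^{-1}$, are finite and satisfy the relation. The index set $\mathcal F^7\times\mathbb C$ has dimension less than $N$. Hence the reference partners define a homography $\mathcal K(s)$ with rational coefficients, and Lemma 8 holds for the partners corrected by $\mathcal K(s)^{-1}$.

Let $\phi_j$ be a corrected partner of $t_j$. The proof of Lemma 9 shows that every partner of a generic $h$ equals $\mathcal K(s)(h(\phi(s)))$. Choose auxiliary scenes $f'$ and $g'$ as in Theorem 3, now with $M+4$ pixels and using Lemma 10. They satisfy (17) and $f'(s)=\mathcal K(s)(g'(\phi(s)))$. Theorem 4 and the end of part (a) give $s(n)=\psi(t(n))$ and $\chi_n=\Gamma^{-1}$.

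The last identity in (18), for the actual pixels, follows from Lemma 1 because $2d+2M+2<N$. ∎

The path radiance is thus recovered exactly, and the product of illumination and transmittance up to one constant, without any reference target in the image.

## 7. Lower bounds and truncated models

**Proposition 3.** *Let every pixel contain every material. Suppose that, generically, all exact decompositions (4) with the actual counts are separating. Then*

$$(P-M)N\ \ge\ P\,\frac{M(M+1)}2-M, \tag{20}$$

*so that $P\ge M+1$ and $N>M(M+1)/2$. For concave facets, the conclusion of Theorem 5 requires $P\ge M+4$.*

**Proof** The $PN$ observations determine the spectra and the Taylor coefficients of $f$ of orders one and two, up to the maps (5). For flat facets, these unknowns fill a set of dimension at least $MN+PM(M+1)/2$, since the linear terms and cross-terms vary freely. The maps (5) have $M$ parameters. This gives (20). For concave facets, the squared terms add $PM$ dimensions and the $\mu_j$ only $M$ parameters, so (20) holds again.

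An unknown atmosphere adds $3N$ dimensions and two parameters. This gives $(P-M-3)N\ge PM(M+3)/2-2M-2$, which fails for $1\le P\le M+3$. ∎

The numbers $M+1$ and $M+4$ are therefore optimal. Now consider one facet per material and symmetric couplings, so that $d\sim M^2/2$ for large $M$. For $P=M+1$, Theorem 2 and (20) both give $N\sim M^3/2$. For large $P$, Theorem 3 is asymptotically within a factor 3 of the lower bound.

We finally show that the spurious solutions found in [3] at order two occur at every finite order.

**Proposition 4.** *Fix $M$ and an order $k$, and let $f^{[k]}$ be the series (2) truncated at degree $k$. If all $r_{ij}$ are large enough, then in each class and for generic real coefficients the following holds. For every real matrix $B$ close to the identity, the sources $t(n)=Bs(n)$ give an exact decomposition of the data $f^{[k]}(s(n))$ in the truncated model, with the same facet counts and nearby coefficients.*

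**Proof** For each nonconstant monomial of degree at most $k$, form a chain of flat facets whose materials are the factors of the monomial. Couple consecutive facets symmetrically, light only the first one, and observe only the last one. The resulting function is an arbitrary multiple of the monomial, plus terms of higher degree.

Uncoupled chains add their functions. Adjusting the multiples by increasing degree produces any polynomial of degree at most $k$ without constant term. The polynomial map from the coefficients of a pixel to its truncation is thus onto. It is therefore a submersion at generic points. Hence $f^{[k]}\circ B^{-1}$ is the truncation of a nearby scene. ∎

These spurious solutions preserve strict positivity of the spectra and of the free coefficients. By Theorem 2, the untruncated model with the same generic scene has no such solutions when $P\ge M+1$ and $N>\sum_id_i$.

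## 8. Conclusion and future work

In this paper, we analyzed blind unmixing under multiple scattering of all orders, for pixels made of finitely many Lambertian facets. For generic parameters, under the stated bounds on facets, pixels and bands, the scattering process determines the material spectra up to one or two constants each. The squared terms that defeat linear-quadratic factorization cause no mixing indeterminacy in the complete model. For concave facets and pixels containing all materials, the same process also determines the illumination and the atmosphere up to two constants.

Several questions remain. Our bounds on the fitted facet counts refer to the actual counts, and we did not treat continuous surfaces or light exchanged between pixels. The constant in Proposition 2 is not quantified, and may be expected to be large when scattering is weak. Finally, we provided neither an efficient algorithm for minimizing $J$ nor numerical tests. The above theorems describe the exact solutions that such an algorithm should reach.

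## Appendix A. Related analyses and origin of the tools

For linear mixtures, identifiability without pure pixels has been proved for the minimum-volume criterion, under conditions on the spread of the abundances [13]. Post-nonlinear mixtures of simplex-valued sources were analyzed in [18]. Generic uniqueness of structured matrix factorizations was studied by algebraic geometry in [5]. For second-order scattering, the closest results are those of [3] and [11]. Models with all orders of scattering were proposed in [1] and [10], but we know of no earlier blind uniqueness theorem for (2).

The idea that interreflections can remove ambiguities is known in computer vision. Funt, Drew and Ho [6] used them for color constancy, with low-dimensional models of the spectra. Chandraker, Kahl and Kriegman [2] showed that they resolve the generalized bas-relief ambiguity.

Comparing canonical classes to restrict rational maps is the classical Noether–Fano method [12], and Lemma 4 and Appendix C follow this idea. Relations (14) and (15) are ordinary Schur complement identities. Our contribution lies in applying these tools to the system (6), and in using elimination to bound the number of bands.

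## Appendix B. Proofs of Lemmas 2 and 10

We restrict the coefficients to the dense open set where all $c_a$, $e_a$, $F_{ab}$ and $F_{ab}+F_{ba}$, for $a\ne b$, are nonzero. A facet is called *black* at $s$ if $s_{j(a)}=0$.

**A rank property for one pixel.** Fix $s$, and regard the coefficients as additional variables in (6). We claim that, at every solution:

1. the equations have independent differentials;
2. they still do when $x$ is also fixed, unless all facets are black, or the class is flat, exactly one facet is not black and $x=\infty$.

The equation of a black facet is $z_a=0$, so we may discard it together with $z_a$. If no facet remains, then $z_0\ne0$ and the last equation reads $\xi=0$. This proves the claim in that case.

Otherwise, the facet equations read

$$(U-F)z-ez_0=0, \tag{B.1}$$

where $U$ is diagonal with finite entries $1/s_{j(a)}$. Here $z\ne0$, since $e\ne0$.

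Suppose that (B.1) has dependent differentials when $z_0$ is fixed, and let $w\ne0$ give the dependence. Varying $e$ shows that $z_0=0$. Varying $z$ and $F$ shows that

$$w^T(U-F)=0,\qquad w_az_b+w_bz_a=0\quad(a\ne b).$$

The second relation implies that $w$ vanishes outside the support of $z$, and that the ratios $w_a/z_a$ on this support are pairwise opposite. The support thus has at most two elements.

If it is $\{a,b\}$, then $w$ is proportional to $(z_a,-z_b)$. Component $a$ of $(U-F)z=0$ and of $w^T(U-F)=0$ gives $F_{ab}+F_{ba}=0$, which is excluded.

If it is $\{a\}$, then (B.1) and $F_{ba}\ne0$ show that $a$ is the only remaining facet. The class is flat, since otherwise we could vary $F_{aa}$. The last equation of (6) gives $x=\infty$. This is the second exception in item 2. Item 1 holds there, because (B.1) has a nonzero derivative in $z_0$, and the last equation has a nonzero derivative in $\eta$.

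In all other cases, (B.1) has independent differentials at fixed $z_0$. If $\eta\ne0$, the last equation has a nonzero derivative in $c$, which does not occur in (B.1). If $\eta=0$, its differential at fixed $x$ is $-\xi\,dz_0$. This proves the claim.

**Assumption 1.** Different pixels share only the variables $s$. By item 1, the system (6) with variable coefficients has independent differentials and defines a smooth variety $\mathcal Y$. Apply (F2) to the projection from $\mathcal Y$ to the coefficients.

**Assumption 2.** Put $d_{\rm tot}=\sum_id_i$. Consider the points of $\mathcal Y$ where $x=0$ and the set $J=\{j:s_j\ne0\}$ is given and nonempty. Fix $s$. By item 2, a pixel containing a material of $J$ contributes at most $d_i-1$ dimensions. Each other pixel contributes $d_i$. By (7), the total dimension is at most

$$|J|+d_{\rm tot}-(|J|+1)<d_{\rm tot}.$$

Generic coefficients therefore admit no such point.

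Next, let $s,s'\in\mathbb C^M$ differ exactly on a nonempty set $J$. For a pixel containing a material of $J$, the equation $f_i(s)=f_i(s')$ is a nontrivial condition on its coefficients, as is seen at $F_i=0$. The triples (coefficients, $s$, $s'$) with $f(s)=f(s')$ thus have dimension at most $d_{\rm tot}+M-1$. For generic coefficients and $s$, no such $s'$ exists. This proves Lemma 2.

**Assumption 4.** We now use the hypotheses of Section 6. Let $s\ne0$, and suppose that $\gamma(f_i(s'))=f_i(s)$ for all coefficients of pixel $i$ for which both values are defined. The case $F_i=0$ gives all linear forms, and implies $s'=\kappa s$ and $\gamma(x)=x/\kappa$ for some $\kappa\ne0$. The last function in (19) then gives $\kappa=1$.

Each $(s',\gamma)\ne(s,\mathrm{id})$ therefore imposes a nontrivial condition on every pixel. These pairs have $M+3<P$ parameters, so the above dimension count applies.

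**Assumption 5.** The abundance matrix is arbitrary, so the condition at $o$ holds generically. For $s\ne0$, item 2 holds in every pixel. Hence $x:\mathcal Y\to(\mathbb P^1)^P$ is a submersion there. The conditions that $k$ given pixels be equal thus have independent differentials on this part of $\mathcal Y$. Apply (F2) to the projection of their solution set to the coefficients, for each of the finitely many sets of pixels. This proves Lemma 10. ∎

## Appendix C. Proof of Theorem 4

**Reduction to a rational change of sources.** Consider the maps $(s,\gamma)\mapsto\gamma(f(s))$ and $(t,\gamma)\mapsto\gamma(g(t))$. By the hypothesis and Assumption 4, their images have the same closure, of dimension $M+3$. Compose the second map with the rational inverse of the first, and fix a generic $\gamma$. This gives

$$g(t)=\Gamma(t)\big(f(\psi(t))\big),$$

where $\psi$ and the coefficients of the homography $\Gamma(t)$ are rational. The $\psi_j$ are algebraically independent, since otherwise the second image would have dimension less than $M+3$.

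We use the notations $\Psi$, $C$ and $\omega$ of Lemma 4. The difficulty is that $\Gamma(t)$ may lower degrees. We show that it can do so only where several pixels coincide, and that this forces the Jacobian determinant to vanish.

**A degree identity.** On $C$, represent $\Gamma$ by a $2\times2$ matrix of binary forms of degree $k$ without a common zero. Represent $f_i\circ\psi$ by coprime forms $(\xi_i,\eta_i)$. At $\tau\in C$, let $\nu$ be the order of $\det\Gamma$, and let $\nu_i$ be the order of common vanishing of the two entries of $\Gamma(\xi_i,\eta_i)^T$. Then

$$\sum_\tau\nu=2k,\qquad\deg_lg_i=\deg_l(f_i\circ\psi)+k-\sum_\tau\nu_i.$$

Combining these identities with (9) gives

$$\check R_l-2\ \ge\ \sum_j(R_j-2)\deg_l\psi_j+\sum_\tau\epsilon(\tau),\qquad\epsilon=\omega+\frac P2\nu-\sum_i\nu_i. \tag{C.1}$$

Let $w$ be a local parameter at $\tau$. Up to invertible matrices on both sides, $\Gamma$ is locally $\mathrm{diag}(1,w^\nu)$. In the corresponding basis, $\nu_i$ is the smaller of $\nu$ and the order of the first coordinate of $(\xi_i,\eta_i)$. Consequently,

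$$\nu_i\le\nu,\qquad\operatorname{ord}_\tau(\xi_i\eta_{i'}-\xi_{i'}\eta_i)\ge\min(\nu_i,\nu_{i'}). \tag{C.2}$$

**Vanishing of the Jacobian determinant.** Consider the preimages under $\Psi$ of the hypersurfaces $x_i=x_{i'}$ and $s_j=0$. The generic line $C$ meets their union transversally, at smooth points. At such a point, let $w$ be a local equation of the union. If a difference $x_i-x_{i'}$ or a function $s_j$ has order $m$ along $C$, its pullback is therefore divisible by $w^m$.

Suppose that several of these functions have independent differentials at $\Psi(\tau)$, and orders at least $m_1,m_2,\dots\ge1$. Complete them to local coordinates on $Y$. We have

$$d(w^mu)=w^m\Big(du+mu\,\frac{dw}w\Big),$$

and $dw/w$ occurs at most once in each term of an exterior product. Hence

$$\omega(\tau)\ge m_1+m_2+\dots-1. \tag{C.3}$$

**Bounds on $\epsilon$.** If $\nu=0$, then $\epsilon=\omega\ge0$. Otherwise, number the pixels so that $\nu_1$ is the largest of the $\nu_i$. There are two cases.

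*Case 1: $\Psi(\tau)\ne o$.* By (C.2), each pixel $i\ge2$ with $\nu_i>0$ coincides with pixel 1 to order at least $\nu_i$. Assumption 5 and (C.3) give $\omega\ge\sum_{i\ge2}\nu_i-1$. This also holds if there is no such pixel. Since $P\ge6$,

$$\epsilon\ge(P/2-1)\nu-1>0. \tag{C.4}$$

*Case 2: $\Psi(\tau)=o$.* Let $m\ge1$ be the smallest order of the $\psi_j$ at $\tau$, and put $I=\{i\ge2:\nu_i>m\}$. By Assumption 5, any $M$ of the differences $x_i-x_1$ are local coordinates at $o$. Thus $|I|<M$, since otherwise all $\psi_j$ would have order larger than $m$. Complete the differences indexed by $I$ to local coordinates, using some of the $s_j$. Then (C.3) and (C.2) give

$$\omega\ge Mm+\sum_{i\in I}(\nu_i-m)-1,\qquad\sum_i\nu_i\le\nu+\sum_{i\in I}(\nu_i-m)+(P-1)\min(m,\nu).$$

Therefore

$$\epsilon\ \ge\ Mm-1-\frac P2\min(m,\nu)\ \ge\ -(P/2-1)\,m. \tag{C.5}$$

**Conclusion.** Since the Jacobian determinant of $\psi$ is nonzero, we may relabel the fitted materials so that $\deg_l\psi_l\ge1$ for all $l$. Put

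$$\Delta_l=\sum_j\deg_l\psi_j-1\ \ge0.$$

The sum of the numbers $m$ over the points of Case 2 is at most the number of zeros on $C$ of any $\psi_j$. Choosing $j\ne l$ shows that it is at most $\Delta_l$. Using $R_j\ge P$ in (C.1), together with (C.4) and (C.5), we get

$$\check R_l\ \ge\ R_l+(P-2)\Delta_l-(P/2-1)\Delta_l\ =\ R_l+(P/2-1)\Delta_l,$$

with strict inequality if Case 1 occurs.

Sum over $l$. As $\check R\le R$, all $\Delta_l$ vanish and Case 1 never occurs. Case 2 does not occur either, because $\Delta_l=0$. Thus each $\psi_l$ is a homography of $t_l$. Moreover $k=0$ on the generic line in every direction, so that $\Gamma$ is constant.

Finally, $g(0)=0$. By Lemma 6, some point of $Y$ above $\psi(0)$ has all its $P$ pixel values equal to $\Gamma^{-1}(0)$. Since $P-1>M$, Assumption 5 forces this point to be $o$. Hence $\psi(0)=0$ and $\Gamma(0)=0$. ∎
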